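# Every Call Beats a Coin: A Short Proof That Miscalibrated Ratings Outperform Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reviewers who give numeric ratings rarely share a scale. Wang and Shah proved that such ratings are nevertheless worth more than the rankings they induce. When reviewers are assigned at random, a single randomized estimator recovers a uniformly random true ranking more often than every ordinal estimator, whatever the reviewers' increasing calibration functions may be. We give a short proof of this theorem, for the same estimator and the same adversary. The proof follows one run of the estimator and compares its probability with that of the same run driven by fair coins. It needs no reordered algorithm, no independence between decisions, and no count of topological orderings. We also give short proofs of Wang and Shah's other dominance theorems.

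## 1 Introduction

> *"He can be right with probability one-half. It seems absurd that he can do better."* [Cov87]

A program chair has to rank a set of papers, and each reviewer has scored two of them. Each review tells her which of two papers is better, but these comparisons leave the order of some neighbouring papers open. She could settle each open pair by tossing a coin. She could also consult the scores, although they come from different reviewers whose scales may have nothing in common. Can the scores be guaranteed to serve her better than the coin?

Wang and Shah [WS18] showed that they can; see also [WS20, Wan21]. They first construct a randomized rule that orders two items correctly with probability above one half. Their main theorem [WS18, Theorem 5] states that a ranking algorithm which repeatedly calls this rule strictly outperforms every estimator that sees only the comparisons.

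Their proof, the only one we know, has four parts. It rewrites the assignment and the estimator as a second algorithm, in which all pairs are selected before any is decided, and argues that the two are equivalent. It derives the posterior distribution of the ranking and characterizes the optimal ordinal estimators. It splits into cases by the number $\ell$ of selected pairs, and conditions further to make the $\ell$ decisions independent. Finally, it exhibits $2^\ell$ topological orderings, each recovered with probability above $2^{-\ell}$. This suggests two questions:

- Can the estimator be analyzed in the order in which it runs, although its decisions are dependent?
- Can it be compared with all ordinal estimators without working out which rankings it may output?

Both can be done with one observation: *any fixed run of the estimator, when the truth is the ranking that this run outputs, is at least as likely as it would be with fair coins.* Indeed, every answer in that run is then correct, and a correct answer has conditional probability above one half. The fair-coin probabilities of all runs add up to one, and this total is exactly the bound that ordinal estimators cannot exceed.

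The model, the theorems and the estimators in the main text are due to Wang and Shah. Our contribution is the proofs, which use none of their results. We do not revisit their simulations or their negative results on deterministic estimators. Section 3.1.1 credits the ideas on which we draw.

## 2 Preliminaries

There are $n$ items with distinct unknown values $x_1,\dots,x_n$, and $\pi^*$ is their ranking by decreasing value. We write $i\succ i'$ when $i$ is ranked above $i'$. There are $m$ reviewers. Reviewer $j$ has an unknown strictly increasing function $f_j$, and gives an assigned item $i$ the score $f_j(x_i)$. Estimators may be randomized and are of two kinds.

- **Ordinal:** the input is the assignment $A$ and each reviewer's ranking of his or her items.
- **Cardinal:** the input is the assignment $A$ and the scores.

For each ranking $\pi$, an adversary fixes values that induce $\pi$ and strictly increasing functions $f_1,\dots,f_m$. The choices for different rankings may be unrelated. The choice made for $\pi^*$ generates the scores, and the assignment is drawn independently of $\pi^*$.

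**Definition 1 (Strict uniform dominance [WS18]).** One estimator *strictly uniformly dominates* another if its expected loss is strictly smaller for every choice of the adversary. If a prior on $\pi^*$ is specified, the expectation includes it. Otherwise the inequality is required for each $\pi^*$.

Outside Appendix B the loss is the 0-1 loss, so we compare probabilities of *success*, that is, of outputting $\pi^*$ exactly. A random pair $(J,J')$ is *exchangeable* if it has the same distribution as $(J',J)$.

## 3 Main results

This section states the results, and Section 4 proves them.

### 3.1 A canonical setting

Two items are assigned to two reviewers, one each, uniformly at random. Fix any strictly increasing $w:[0,\infty)\to[0,1)$ and put
$$g(d)=\frac{1+\operatorname{sgn}(d)\,w(|d|)}{2},\qquad \operatorname{sgn}(0)=0.$$
Given a score $y$ for item $i$ and a score $y'$ for item $i'$, the *canonical estimator* answers $i\succ i'$ with probability $g(y-y')$, and $i'\succ i$ otherwise. We use only that
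$$g:\mathbb R\to(0,1)\text{ is strictly increasing},\qquad g(d)+g(-d)=1. \tag{1}$$
In particular, it does not matter which item is listed first.

**Theorem 1** (cf. [WS18, Theorem 2]). *If two items are scored by an exchangeable pair of reviewers, one item each, then the canonical estimator orders them correctly with probability greater than $1/2$. In particular, it strictly uniformly dominates random guessing in the canonical setting.*

#### 3.1.1 Connections to the literature

As Wang and Shah explain, their rule is a relative of Cover's strategy for guessing the larger of two numbers after seeing one [Cov87]; see [Gne16] for a survey. We prove Theorem 1 by comparison with two items of equal value. This is the classical argument for the unbiasedness of one-sided permutation tests [LR05, Chapter 5].

Two works on Cover's game are close in spirit to our ranking proof. Diamond [Dia18] reconstructs a permutation of sequentially revealed numbers, and shows that a sum of products of stagewise success probabilities exceeds one. Stein [Ste26] observes that a strategy improves when a tie-breaking coin is replaced by a Cover-type guess based on an extra observation. Neither treats miscalibrated reviewers. Our use of the symmetry among reviewers not yet consulted is an instance of the principle of deferred decisions [MR95].

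### 3.2 A/B testing

Let $n=2$ and $m=2k$. List the reviewers in uniformly random order as $J_1,\dots,J_k,J'_1,\dots,J'_k$. The first $k$ score item 1 and the others score item 2. The *majority estimator* applies the canonical estimator to the scores of each pair $(J_s,J'_s)$ and returns the majority answer, settling a tie by a fair coin.

**Theorem 2** ([WS18, Theorem 4]). *For every even $m$, the majority estimator strictly uniformly dominates random guessing.*

### 3.3 Ranking

Let $n>2$ and $1<m<\binom n2$. A uniformly random set of $m$ distinct pairs of items is dealt to the reviewers by a uniformly random bijection $A$. Let $\mathcal B$ be the resulting set of comparisons $i\succ i'$, without the reviewers' names, and write $A(e)$ for the reviewer of comparison $e$. For a possible value $\beta$ of $\mathcal B$, let $\operatorname{topo}(\beta)$ be the set of its topological orderings, that is, the rankings that agree with every comparison in $\beta$.

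The following is Algorithm 1 of [WS18]. Each reviewer holds exactly one comparison, so we describe sampling a score as picking a comparison, and deleting a reviewer's scores as marking that comparison used.

> **Algorithm 1.** Start from the ranking in $\operatorname{topo}(\mathcal B)$ obtained by always placing the eligible item of smallest index next. Set $t=1$, with all comparisons unused. While $t<n$, let $i,i'$ be the items in positions $t,t+1$.
>
> - If exchanging them keeps the ranking in $\operatorname{topo}(\mathcal B)$, and each lies in an unused comparison, make a *call*:
>   1. *Pick.* For each of the two items, choose uniformly an unused comparison containing it. Mark both comparisons used.
>   2. *Answer.* Apply the canonical estimator to the scores of $i$ and $i'$ in their chosen comparisons. Put $i,i'$ in the order answered, and increase $t$ by 2.
> - Otherwise increase $t$ by 1.
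>
> Output the final ranking.

**Theorem 3** ([WS18, Theorem 5]). *If $\pi^*$ is uniformly distributed, then Algorithm 1 strictly uniformly dominates every ordinal estimator.*

## 4 Proofs

The proof of the main theorem consists of Sections 4.1 and 4.3.

### 4.1 Proof of Theorem 1

Let $x_i>x_{i'}$, and let $J,J'$ be the respective reviewers. The probability of a correct answer is
$$\mathbb E\,g\big(f_J(x_i)-f_{J'}(x_{i'})\big)\;>\;\mathbb E\,g\big(f_J(x_i)-f_{J'}(x_i)\big)\;=\;\tfrac12. \tag{2}$$
The inequality holds because $f_{J'}$ and $g$ are strictly increasing. The equality follows from (1), because exchangeability makes $f_J(x_i)-f_{J'}(x_i)$ symmetric about zero. ∎

### 4.2 Proof of Theorem 2

By symmetry, assume $x_1>x_2$. Let $G(d)$ be the probability that item 1 wins the vote when the $k$ score differences are $d=(d_1,\dots,d_k)$. By (1), $G(d)+G(-d)=1$.

Moreover, $G$ is strictly increasing in each coordinate. Changing a vote in favour of item 1 never hurts that item. It strictly helps when the other votes are split as evenly as possible, which has positive probability. Hence, as in (2),
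$$\mathbb E\,G\big((f_{J_s}(x_1)-f_{J'_s}(x_2))_{s\le k}\big)>\mathbb E\,G\big((f_{J_s}(x_1)-f_{J'_s}(x_1))_{s\le k}\big)=\tfrac12,$$
since exchanging the two halves of the list of reviewers negates the last vector. ∎

### 4.3 Proof of Theorem 3

We bound the success of ordinal estimators, compare one run of Algorithm 1 with fair coins, and sum over runs.

Let $N$ be the number of possible values of $\mathcal B$. The true ranking and the set of compared pairs are independent and uniform. Hence there is a constant $c>0$ such that
$$\mathbb P(\mathcal B=\beta,\ \pi^*=\pi)=c\,\mathbf 1\{\pi\in\operatorname{topo}(\beta)\}. \tag{3}$$
Given $\mathcal B$ and $\pi^*$, the bijection $A$ is uniform.

**Step 1: Ordinal estimators.** Given $\mathcal B=\beta$ and $\pi^*=\pi$, the output of an ordinal estimator has a distribution $\mu_\beta$ that does not depend on $\pi$. Its probability of success is therefore
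$$c\sum_\beta\ \sum_{\pi\in\operatorname{topo}(\beta)}\mu_\beta(\pi)\;\le\;cN. \tag{4}$$

**Step 2: One run.** The *run* $R$ of Algorithm 1 is its sequence of picks and answers. It records no scores and no reviewers' names. Fix $\beta$. Each possible run $r$ determines an output $\pi_r\in\operatorname{topo}(\beta)$. This output agrees with every answer in $r$, since items never move after their call.

Let $q_\beta(r)$ be the probability of $r$ when the answers are supplied by fair coins, so that $\sum_r q_\beta(r)=1$. We claim that
$$\mathbb P(R=r\mid \mathcal B=\beta,\ \pi^*=\pi_r)\;\ge\;q_\beta(r),\quad\text{strictly if $r$ contains a call.} \tag{5}$$

Fix $r$ and condition as in (5). This fixes the values and the calibration functions. Expand both sides by the chain rule. A pick contributes the same factor to both, because its distribution is determined by $\beta$ and the run so far. An answer contributes $1/2$ on the right.

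To find an answer's factor on the left, let $h$ be the part of $r$ preceding it, and let $e,e'$ be the comparisons just picked. They are distinct, since two items that may be exchanged were not compared with each other. The probability $\mathbb P(h\mid A=a)$ depends on $a$ only through the reviewers used in earlier calls, so exchanging $a(e)$ and $a(e')$ does not change it. As $A$ is uniform, $(A(e),A(e'))$ is exchangeable given $h$. The answer listed in $r$ is the correct one, because the truth is $\pi_r$. By Theorem 1 its factor exceeds $1/2$. This proves (5).

**Step 3: Summing over runs.** Some run contains a call. Indeed, as in [WS18], take $m$ pairs that include $\{1,3\}$ and $\{2,3\}$ but not $\{1,2\}$, and orient them by $1\succ2\succ\dots\succ n$. Algorithm 1 starts from this ranking and makes a call at once. Thus, by (3) and (5), its probability of success is
$$c\sum_\beta\sum_r \mathbb P(R=r\mid \mathcal B=\beta,\ \pi^*=\pi_r)\;>\;c\sum_\beta\sum_r q_\beta(r)\;=\;cN.$$
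Comparison with (4) completes the proof. ∎

## 5 Discussion

Each run in (5) is evaluated under a single true ranking. This is why the adversary gains nothing from choosing unrelated calibrations for different rankings. The identity $\sum_r q_\beta(r)=1$ replaces the count of $2^\ell$ orderings in [WS18], and the chain rule replaces the second algorithm.

The proof also shows that the left-to-right scan is incidental. It applies to any procedure with finitely many possible runs that makes a call with positive probability and has three properties:

1. Every choice other than an answer is drawn from a distribution determined by $\mathcal B$ and the earlier choices and answers. (Such choices are recorded in the run.)
2. Every call uses two distinct, previously unused comparisons.
3. The output agrees with $\mathcal B$ and with all answers.

In particular, the pairs of items may overlap, and earlier answers may decide which pair is examined next. The argument does not cover the reuse of comparisons, which can destroy exchangeability.

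# Appendix: Extensions

The three extensions in [WS18] also have short proofs. None is needed for Theorem 3.

## A Noisy data

**Theorem 4** ([WS18, Theorem 6]). *In the canonical setting, add i.i.d. noise of arbitrary distribution to the scores. The canonical estimator still strictly uniformly dominates random guessing.*

### A.1 Proof of Theorem 4

Add the difference of the two noise terms to both arguments of $g$ in (2). The strict inequality still holds pointwise. The added term is symmetric and independent of $(J,J')$, so the second argument remains symmetric about zero. ∎

## B Ranking under Kendall-tau and Spearman's footrule distance

The Kendall-tau distance between two rankings counts the pairs that they order oppositely. The footrule distance sums, over the items, the absolute difference between an item's two positions.

**Theorem 5** ([WS18, Theorem 7]). *In the setting of Theorem 3, every ordinal estimator is strictly uniformly dominated, for both distances at once, by a cardinal estimator that invokes it once and otherwise runs in polynomial time.*

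### B.1 Proof of Theorem 5

We follow [WS18] in deciding one pair of interchangeable items and in using the exchange property below. The shortcut is to make the estimate a topological ordering first, which makes strictness immediate. Let $L$ be either distance.

*Exchange property.* Exchanging two wrongly ordered items in an estimate does not increase its footrule loss, and strictly decreases its Kendall-tau loss. For the footrule, this is the inequality
$$|a-b|+|a'-b'|\le|a-b'|+|a'-b|\qquad(a<a',\ b<b').$$
For Kendall-tau, the pair itself is corrected. The other affected pairs join the exchanged items to an item placed between them. If that item is also between them in the truth, both its pairs are corrected. Otherwise exactly one is wrong, both before and after.

*The estimator.* Run the ordinal estimator with the reviewers' names freshly and uniformly permuted, which leaves its risk unchanged. While the estimate violates a comparison in $\mathcal B$, exchange the two items of the lexicographically first such comparison. By the exchange property, this stops within $\binom n2$ steps and increases neither loss. Call the result $\sigma\in\operatorname{topo}(\mathcal B)$.

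Two items are *twins* if both occur in $\mathcal B$ and exchanging their names leaves $\mathcal B$ unchanged. In particular, twins are not compared with each other. If there are no twins, output $\sigma$. Otherwise take the lexicographically first pair of twins and pick a comparison uniformly for each. Let the canonical estimator order them within their two positions in $\sigma$.

*The gain.* Condition on $\sigma$ and on a value $\beta$ of $\mathcal B$ that has twins. By (3) and the fresh permutation, the truth is uniform on $\operatorname{topo}(\beta)$, and $A$ is uniform and independent of it. Let $\sigma'$ be $\sigma$ with the twins exchanged. Under truth $\pi$, the answer is correct with probability $p_\pi>1/2$ by Theorem 1. By the exchange property, the expected loss is
$$\frac{L(\pi,\sigma)+L(\pi,\sigma')}{2}-\Big(p_\pi-\frac12\Big)\,\big|L(\pi,\sigma)-L(\pi,\sigma')\big|.$$
Exchanging the twins' names permutes $\operatorname{topo}(\beta)$ and preserves distances. So the first term has the same average over $\pi$ as $L(\pi,\sigma)$. The subtracted term is nonnegative, and it is positive at $\pi=\sigma$.

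It remains to see that twins occur. As in [WS18], let $k=\min\{\lfloor m/2\rfloor,n-2\}$ and compare items 1 and 2 with each of $3,\dots,k+2$. Place the remaining $m-2k\le\binom{n-2}2$ comparisons among items $3,\dots,n$. Under the truth $1\succ\dots\succ n$, items 1 and 2 are twins. ∎

## C Ranking under arbitrary true ranking

Let $\widehat\pi_{\rm unif}$ output a uniformly random member of $\operatorname{topo}(\mathcal B)$. Let $\widetilde\pi_{\rm unif}$ be Algorithm 1 started from that ranking.

**Theorem 6** ([WS18, Theorem 8]). *With no prior on $\pi^*$, the estimator $\widetilde\pi_{\rm unif}$ strictly uniformly dominates $\widehat\pi_{\rm unif}$, which is minimax among ordinal estimators.*

### C.1 Proof of Theorem 6

Include the starting ranking in the run. Like a pick, it contributes the same factor to both sides of (5), and the start used in Step 3 has positive probability. So under the uniform prior, $\widetilde\pi_{\rm unif}$ succeeds with probability greater than $cN$. The estimator $\widehat\pi_{\rm unif}$ attains equality in (4).

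Now fix any values and calibration functions. For every ranking $\pi$, let the adversary use these same functions and values, with the values reassigned to the items in the order $\pi$. The design and both estimators are invariant under renaming the items. Hence each estimator's probability of success is the same for all $\pi$, and equals its average. On the given instance, therefore, $\widetilde\pi_{\rm unif}$ succeeds with probability greater than $cN$, and $\widehat\pi_{\rm unif}$ with probability exactly $cN$. By (4), no ordinal estimator has worst-case success above $cN$. ∎

**Remark.** The proof in [WS18, Appendix C] asserts the strict inequality conditionally on each value of $\mathcal B$ and each positive number of calls. That stronger assertion fails. Take the truth $1234$ and $\beta=\{1\succ2,\ 2\succ4,\ 3\succ4\}$, so that $\operatorname{topo}(\beta)=\{1234,1324,3124\}$. Every start leads to exactly one call. Only the start $1234$ can lead to the truth, and it does so with probability less than one. The conditional probability of success is thus below the ordinal value $1/3$. The proof above averages over $\mathcal B$, and shows that the theorem holds as stated.
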